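\documentclass[12pt,a4paper,fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bOmega}{\mathbf{\Omega}}
\newcommand{\bDelta}{\mathbf{\Delta}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\bOne}{\mathbf{1}_p}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\hbw}{\hat{\mathbf{w}}}
\newcommand{\bx}{\mathbf{x}}
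\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\toP}{\stackrel{P}{\to}}
\newcommand{\wn}[1]{\|#1\|_{\circ}}

\title{The Price of Forgetting in Dynamic Estimation of the
High-Dimensional Minimum-Variance Portfolio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
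An investor estimates the global minimum variance (GMV) portfolio of $p$ assets from $T$ successive non-overlapping samples, each of size proportional to $p$, and discards every sample after use. Shrinking each new sample portfolio to the holding portfolio, as proposed by Bodnar, Parolya and Thors\'en, wastes $pT$ observations, whereas pooling all data wastes $p$. We determine how much of this gap is unavoidable. Among all strategies that retain $o(p^2)$ bits of each sample, the minimax number of wasted observations for samples of equal size $n>p$ is $2p\log T+O(p)$. For arbitrary sample sizes we give a closed formula whose error is uniform in $T$ and vanishes with the largest concentration ratio. The bound is attained by a data-driven strategy that stores $O(T)$ vectors and uses a time-ordered version of Newton's iteration for the inverse covariance matrix. Its limiting loss requires only $4+\varepsilon$ moments and no condition on the spectrum. The lower bound, proved for normal returns, assumes neither linearity nor equivariance of the strategy. When all concentration ratios exceed one, no such strategy improves on the initial target in the worst case.
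\end{abstract}

{\small\noindent\textbf{\textit{Keywords}:} minimum variance portfolio; shrinkage estimator; minimax risk; memory constraint; random matrix theory; dynamic decision making

\noindent\textbf{JEL classification:} G11, C13, C44, C55, C58}

\section{Introduction}\label{sec:intro}

For $p$ assets with covariance matrix $\bSigma$, the global minimum variance (GMV) portfolio minimizes $\bw^\top\bSigma\bw$ subject to $\bw^\top\bOne=1$ (see \citet{markowitz}). Its weights, and the relative loss of any other portfolio $\bw$, are
\begin{equation}\label{gmv}
\bw_{GMV}=\frac{\bSigma^{-1}\bOne}{\bOne^\top\bSigma^{-1}\bOne}
\quad\text{and}\quad
L(\bw)=\bOne^\top\bSigma^{-1}\bOne\;\bw^\top\bSigma\bw-1 .
\end{equation}
If $\bSigma$ is replaced by the sample covariance matrix of $N>p$ observations, the relative loss is close to $p/(N-p)$, which is large when $p$ and $N$ are comparable.

Shrinkage is the usual remedy. It can be applied to the covariance matrix (\citet{lw17}), to the weights (\citet{fm10}, \citet{bps18}), or to both (\citet{bpt24}). The estimator of \citet{bps18} combines the sample portfolio with a target $\bb$ of relative loss $r_0=L(\bb)$. In large dimensions its relative loss satisfies
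\begin{equation}\label{pooled}
\frac{p}{L}\approx\frac{p}{r_0}+N-p .
\end{equation}
Thus the target is worth $p/r_0$ observations, and $p$ observations are wasted.

\citet{bpt21} made this estimator dynamic. In their non-overlapping scheme the $N$ observations arrive in $T$ samples, and at each date the new sample portfolio is shrunk to the holding portfolio. Earlier samples are never read again. Solving the recursion in their Theorem 2.1 gives
\begin{equation}\label{bpt}
\frac{p}{L}\approx\frac{p}{r_0}+N-pT .
\end{equation}
The difference between \eqref{pooled} and \eqref{bpt} is substantial. With $200$ assets and $250$ observations per period, as in their empirical study, four fifths of the data are wasted. It is natural to ask whether this is the cost of not returning to old data, or only the cost of summarizing those data by the holding portfolio.

We answer this question for all strategies that keep $o(p^2)$ bits of each sample. Such strategies may store many portfolios, but not a covariance matrix. For samples of equal size $n>p$, the minimax relative loss over covariance matrices with $r_0\le r$ satisfies
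\begin{equation}\label{answer}
\frac{p}{L}\approx\frac{p}{r}+N-p\left(\frac{2T}{T+1}\sum_{i=1}^T\frac1i+O\Big(\frac pn\Big)\right)
\end{equation}
uniformly in $T$. A closed formula holds for unequal sizes as well. Hence the number of wasted observations must grow with $T$, but only like $2p\log T$. The optimal strategy evaluates each sample at a portfolio built from \emph{earlier} samples, and converts the resulting residual into a trade by means of \emph{later} samples. Each of the two steps contributes one logarithm.

The problem is equivalent to linear regression with unknown covariance of the regressors, and the closest results come from that setting. The term $pT$ in \eqref{bpt} is the known cost of averaging least squares estimators (\citet{rn16}, \citet{ds21}). First-order efficiency in a single pass is known for stochastic approximation, either in fixed dimension or with remainders that depend on a condition number (\citet{pj92}, \citet{fgks15}; see also \citet{wyn26}). \citet{mktz17} analyse mini-batch message passing for uncorrelated regressors. Memory lower bounds for noiseless or nearly noiseless regression with identity covariance are due to \citet{ssv19} and \citet{openai26}. To our knowledge, the unavoidable gap to the pooled estimator under an unknown covariance matrix has not been determined before.

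Section \ref{sec:main} contains the minimax theorem, the optimal strategy, the lower bound and the singular case. Section \ref{sec:comp} compares the strategies, and Section \ref{sec:summary} concludes. All proofs are in the appendix.

\section{Dynamic estimation with short memory}\label{sec:main}

We use the model of \citet{bpt21}. The sample received at date $i=1,\dots,T$ is
\begin{equation}\label{model}
\bY_i=\bmu\mathbf{1}_{n_i}^\top+\bSigma^{1/2}\bX_i ,
\end{equation}
where the $p\times n_i$ matrices $\bX_i$ are independent and have i.i.d.\ entries with mean zero, variance one and finite $4+\varepsilon$ moments. Limits are taken for fixed $T$ as $p\to\infty$ and $p/n_i\to c_i\in(0,\infty)$. We write
\[
c=\max_i c_i,\qquad \alpha_i=\frac1{c_i},\qquad A_i=\sum_{j\le i}\alpha_j,\qquad
B_i=\sum_{j\ge i}\alpha_j,\qquad A=A_T .
\]
Thus $A$ is the limit of $N/p$, where $N=n_1+\dots+n_T$. The target $\bb$ is deterministic, with $\bb^\top\bOne=1$ and Euclidean norm $\|\bb\|\le1$. Every long-only target qualifies.

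A \emph{short-memory strategy} consists of summaries and a final portfolio,
\[
M_i=f_i(M_1,\dots,M_{i-1},\bY_i)\in\{0,1\}^{m_p}\quad(i<T),\qquad
\hbw=f_T(M_1,\dots,M_{T-1},\bY_T),
\]
where $m_p=o(p^2)$ and $\hbw^\top\bOne=1$. The maps $f_i$ are arbitrary measurable functions, and they may share an independent random seed. Computation on the current sample is unrestricted.

Let $\mathcal S_p(r)$ be the set of covariance matrices with $L(\bb)\le r$ and spectrum in $[p^{-2},p^2]$. The spectral bounds admit factor models. Their only purpose is to make $O(\log p)$ bits per stored number sufficient. Let $R_T^*$ be the infimum of all $\rho$ for which some short-memory strategy satisfies, under normal returns,
\begin{equation}\label{attain}
\sup_{\bmu\in\mathbb R^p,\;\bSigma\in\mathcal S_p(r)}\Prob\big(L(\hbw)>\rho\big)\to0 .
\end{equation}

\begin{theorem}\label{th:main}
Let $r>0$ and $\bar c<1$, and define
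\begin{equation}\label{D}
D=\sum_{i=1}^T\frac{\alpha_iA}{A_iB_i}
=\lim_{p\to\infty}\sum_{i=1}^T\frac{n_iN}{(n_1+\dots+n_i)(n_i+\dots+n_T)} .
\end{equation}
There is a constant $C$, depending only on $\bar c$, such that for all $T\ge1$ and all $c_1,\dots,c_T\le\bar c$,
\begin{equation}\label{mainbound}
-Cc\;\le\;\frac1{R_T^*}-\Big(\frac1r+A-D\Big)\;\le\;\Big(40+\frac8r\Big)c .
\end{equation}
If all $c_i$ equal $c$, then $D=\frac{2T}{T+1}\sum_{i\le T}i^{-1}$, and therefore
\[
\frac1{R_T^*}=\frac Tc-2\log T+O(1)\quad\text{as } T\to\infty .
\]
\end{theorem}

The expansion \eqref{mainbound} identifies $D$ in two regimes: for many rebalancing dates at any fixed $c<1$, and for any fixed $T$ when $c$ is small. Its two inequalities are Theorems \ref{th:upper} and \ref{th:lower} below.

\subsection{An optimal strategy}\label{sec:upper}

Let $\bS_j$ be the sample covariance matrix of $\bY_j$ and put $\bP_j=(1-p/n_j)\bS_j^{-1}$. For a set $J$ of consecutive dates let $n_J=\sum_{j\in J}n_j$. For $j\in J$, let $J_{<j}$ and $J_{>j}$ be the dates of $J$ before and after $j$, and put
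\[
\vartheta_{j,J}=\frac{n_{J_{<j}}}{n_{J_{<j}}+n_j}\cdot\frac{n_{J_{>j}}}{n_{J_{>j}}+n_j}.
\]
We estimate $\bSigma^{-1}$ by $\bQ^{(0)}_J=\sum_{j\in J}(n_j/n_J)\bP_j$ and then, for $k=0,1$, by
\begin{equation}\label{iter}
\bQ^{(k+1)}_J=\sum_{j\in J}\frac{n_j}{n_J}\Big[(1-\vartheta_{j,J})\bP_j
+\vartheta_{j,J}\Big(\bQ^{(k)}_{J_{<j}}+\bQ^{(k)}_{J_{>j}}
-\bQ^{(k)}_{J_{>j}}\bS_j\bQ^{(k)}_{J_{<j}}\Big)\Big].
\end{equation}
At the end points of $J$ we have $\vartheta_{j,J}=0$, and the second term is omitted.

The inner bracket is the step $\bQ\mapsto2\bQ-\bQ\bS\bQ$ of \citet{schulz}, with its two copies of $\bQ$ taken from the past and from the future. Averaging one-step corrections of past estimates is an idea also used by \citet{ll16}. The point of \eqref{iter} is that in every product the dates increase from right to left, so the product can be applied to a vector while the samples arrive.

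With $\bQ=\bQ^{(2)}_{\{1,\dots,T\}}$, the proposed portfolio is
\begin{equation}\label{portfolio}
\hbw_T=\hat\psi\,\hbw_Q+(1-\hat\psi)\bb,\qquad
\hbw_Q=\frac{\bQ\bOne}{\bOne^\top\bQ\bOne},\qquad
\hat\psi=\frac{\hat r_0}{\hat r_0+\rho_T}.
\end{equation}
Here $\hat r_0$ is the positive part of $(1-p/n_1)\bOne^\top\bS_1^{-1}\bOne\,\bb^\top\bS_1\bb-1$, the estimator of \citet{bps18}. The number $\rho_T$ is a rational function of $c_1,\dots,c_T$, defined in \eqref{rho}. It involves no unknown parameter.

\begin{theorem}\label{th:upper}
Assume \eqref{model} and $c\le\bar c<1$. For any positive definite $\bSigma$ such that $r_0=L(\bb)$ is bounded in $p$,
\[
L(\hbw_Q)\toP\rho_T,\qquad L(\hbw_T)-\frac{r_0\rho_T}{r_0+\rho_T}\toP0,
\qquad\text{and}\qquad \frac1{\rho_T}\ge A-D-Cc,
\]
where $C$ depends only on $\bar c$. The portfolio $\hbw_T$ can be computed by carrying $O(T)$ vectors from each date to the next. On $\mathcal S_p(r)$ these vectors can be rounded to $O(\log p)$ bits per entry without changing the limits.
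\end{theorem}

\begin{remark}
Running \eqref{portfolio} for all horizons $1,\dots,T$ in parallel takes $O(T^2)$ vectors. A single short-memory strategy therefore satisfies the bound at every rebalancing date.
\end{remark}

\subsection{A lower bound for all strategies}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let the returns be normal and $c_1,\dots,c_T\in(0,\infty)$. Suppose that a short-memory strategy satisfies \eqref{attain}, or that $\limsup_p\sup_{\bmu,\,\bSigma\in\mathcal S_p(r)}\E L(\hbw)\le\rho$. Then
\[
\frac1\rho\le\frac1r+A-D+\Big(40+\frac8r\Big)c .
\]
\end{theorem}

The origin of $D$ is as follows. The error of an estimator has a first-order part, in which the noise of sample $j$ has some weight $a_j$. It also has a second-order part, in which the covariance error of sample $i$ acts on the noise of sample $j$ with some weight $\pi_{ij}$. Since the GMV weights are unknown, the rows of $(\pi_{ij})$ must sum to $a_i$. Since the rest of $\bSigma$ is unknown, its columns must sum to $a_j$. Short memory forces $\pi_{ij}=0$ for $i<j$, because sample $i$ is gone when the noise of sample $j$ appears.

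The pooled estimator spreads these weights over the whole square, and shrinkage to the holding portfolio puts them on the diagonal. The best triangular array has cost $D$, and \eqref{iter} produces exactly that array. The proof turns this description into a Bayesian information inequality of second order, in the tradition of \citet{bhatt} and \citet{gl95}.

\begin{remark}
For $\bb=\bOne/p$, the covariance matrices used in the proof have condition number bounded by a function of $r$. The price of forgetting is therefore not caused by ill-conditioning.
\end{remark}

\subsection{The singular case}\label{sec:singular}

\citet{bpt21} leave open the case of more assets than observations per period. Without structural assumptions on $\bSigma$, it has a negative answer for non-overlapping samples.

\begin{theorem}\label{th:singular}
If $c_i>1$ for all $i$, then $R_T^*=r$ for every $T$.
\end{theorem}

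In the worst case the investor can thus do no better than keep $\bb$, although by \eqref{pooled} the pooled estimator has arbitrarily small loss for large $T$. This complement to Theorem \ref{th:main} is obtained by reduction to noiseless regression. Lemma \ref{lem:batch}, on which it rests, is a version for samples of nearly full size of the precision bound of \citet{openai26}. The use of high moments of random projections for such bounds goes back to \citet{ssv19}.

\section{Comparison of the strategies}\label{sec:comp}

Table \ref{tab} lists the wasted observations, in units of $p$, for equal sample sizes. Shrinkage to the holding portfolio is optimal up to $O(c)$ for $T\le2$. As $T\to\infty$, the ratio of its loss to the loss of \eqref{portfolio} tends to $1/(1-c)$, which is five for $c=0.8$.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrrr}
\toprule
Number of dates $T$ & 1 & 2 & 3 & 10 & 20 & 100\\
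\midrule
Shrinkage to the holding portfolio & 1 & 2 & 3 & 10 & 20 & 100\\
Short-memory optimum, $D$ & 1 & 2 & 2.75 & 5.33 & 6.85 & 10.27\\
Pooled sample & 1 & 1 & 1 & 1 & 1 & 1\\
\bottomrule
\end{tabular}
\caption{Wasted observations divided by $p$. The middle row omits the $O(c)$ term of \eqref{mainbound}, which can matter when $c$ is close to one.}\label{tab}
\end{table}

\begin{remark}\label{rem:strict}
The loss \eqref{bpt} can be strictly reduced for every $T\ge3$, every $r_0>0$ and all $c_i<1$, however close to one. It suffices to replace $\bQ$ in \eqref{portfolio} by a suitable convex combination of $\bQ$ and $\sum_j(\alpha_j-1)\bP_j/(A-T)$, and $\rho_T$ by the limiting loss of that combination.
\end{remark}

\begin{remark}\label{rem:full}
With unrestricted memory, the conclusion of Theorem \ref{th:lower} becomes $1/\rho\le1/r+A-1+(1+1/r)/A$. The last row of Table \ref{tab} is thus the correct benchmark, and forgetting itself costs $p(D-1+O(c))$ observations.
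\end{remark}

\section{Summary}\label{sec:summary}

Dynamic estimation of a large GMV portfolio from non-overlapping samples need not waste $p$ observations at each rebalancing date. With a few additional vectors per date the total waste falls to about $2p\log T$, and no strategy with subquadratic memory does better. If all concentration ratios exceed one, such strategies gain nothing in the worst case.

We have not identified the $O(c)$ term in \eqref{mainbound}, and our bound on it deteriorates as $\bar c\to1$. The boundary $c_i=1$ remains open, as do schedules that mix singular and nonsingular samples. The results are asymptotic in $p$, and no simulation or empirical study is reported.

{\footnotesize
\begin{thebibliography}{99}

\bibitem[Bai et al.(2007)]{bmp07}
Bai, Z.~D., Miao, B.~Q. and Pan, G.~M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. \emph{Annals of Probability} 35, 1532--1572.

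\bibitem[Bai and Silverstein(2010)]{bs10}
Bai, Z.~D. and Silverstein, J.~W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer.

\bibitem[Barnes et al.(2020)]{bho20}
Barnes, L.~P., Han, Y. and \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{Journal of Machine Learning Research} 21.

\bibitem[Bhattacharyya(1946)]{bhatt}
Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8, 1--14.

\bibitem[Bodnar et al.(2023)]{bop23}
Bodnar, T., Okhrin, Y. and Parolya, N. (2023). Optimal shrinkage-based portfolio selection in high dimensions. \emph{Journal of Business \& Economic Statistics} 41, 140--156.

\bibitem[Bodnar et al.(2018)]{bps18}
Bodnar, T., Parolya, N. and Schmid, W. (2018). Estimation of the global minimum variance portfolio in high dimensions. \emph{European Journal of Operational Research} 266, 371--390.

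\bibitem[Bodnar et al.(2021)]{bpt21}
Bodnar, T., Parolya, N. and Thors\'en, E. (2021). Dynamic shrinkage estimation of the high-dimensional minimum-variance portfolio. arXiv:2106.02131.

\bibitem[Bodnar et al.(2024)]{bpt24}
Bodnar, T., Parolya, N. and Thors\'en, E. (2024). Two is better than one: regularized shrinkage of large minimum variance portfolios. \emph{Journal of Machine Learning Research} 25.

\bibitem[Dobriban and Sheng(2021)]{ds21}
Dobriban, E. and Sheng, Y. (2021). Distributed linear regression by averaging. \emph{Annals of Statistics} 49, 918--943.

\bibitem[Frahm and Memmel(2010)]{fm10}
Frahm, G. and Memmel, C. (2010). Dominating estimators for minimum-variance portfolios. \emph{Journal of Econometrics} 159, 289--302.

\bibitem[Frostig et al.(2015)]{fgks15}
Frostig, R., Ge, R., Kakade, S.~M. and Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. \emph{Conference on Learning Theory}.

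\bibitem[Gill and Levit(1995)]{gl95}
Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

\bibitem[Halko et al.(2011)]{hmt11}
Halko, N., Martinsson, P.~G. and Tropp, J.~A. (2011). Finding structure with randomness. \emph{SIAM Review} 53, 217--288.

\bibitem[Ledoit and Wolf(2017)]{lw17}
Ledoit, O. and Wolf, M. (2017). Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. \emph{Review of Financial Studies} 30, 4349--4388.

\bibitem[Luedtke and van der Laan(2016)]{ll16}
Luedtke, A.~R. and van der Laan, M.~J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics} 44, 713--742.

\bibitem[Manoel et al.(2017)]{mktz17}
Manoel, A., Krzakala, F., Tramel, E.~W. and Zdeborov\'a, L. (2017). Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705.

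\bibitem[Markowitz(1952)]{markowitz}
Markowitz, H. (1952). Portfolio selection. \emph{Journal of Finance} 7, 77--91.

\bibitem[OpenAI(2026)]{openai26}
OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.

\bibitem[Polyak and Juditsky(1992)]{pj92}
Polyak, B.~T. and Juditsky, A.~B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization} 30, 838--855.

\bibitem[Rosenblatt and Nadler(2016)]{rn16}
Rosenblatt, J.~D. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. \emph{Information and Inference} 5, 379--404.

\bibitem[Schulz(1933)]{schulz}
Schulz, G. (1933). Iterative Berechnung der reziproken Matrix. \emph{Zeitschrift f\"ur Angewandte Mathematik und Mechanik} 13, 57--59.

\bibitem[Sharan et al.(2019)]{ssv19}
Sharan, V., Sidford, A. and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. \emph{ACM Symposium on Theory of Computing}. arXiv:1904.08544.

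\bibitem[Wang et al.(2026)]{wyn26}
Wang, H., Ye, J. and Na, S. (2026). A free lunch: gradient averaging achieves optimal statistical efficiency in Newton sketch. arXiv:2611.23671.

\end{thebibliography}}

\section{Appendix: Proofs}

We begin with four lemmas. The first describes the optimal triangular array, which enters both halves of Theorem \ref{th:main}. Put $s_0=0$ and
\begin{equation}\label{phi}
s_i=\sum_{k\le i}\frac{\alpha_k}{A_kB_k},\qquad
u_i=\frac1{A_i}-s_i,\qquad v_j=\frac1{B_j}+s_{j-1},\qquad \phi_{ij}=u_i+v_j .
\end{equation}

\begin{lemma}\label{lem:weights}
Let $\alpha_1,\dots,\alpha_T\ge1/c$.
\begin{enumerate}
\item[(i)] $\phi_{jj}=A/(A_jB_j)$ and
$\sum_{i\ge j}\alpha_i\alpha_j\phi_{ij}^2=\sum_j\alpha_j\phi_{jj}=D$, where the first sum is over all pairs $1\le j\le i\le T$.
\item[(ii)] The following bounds hold, and so do the first three with $B_i$ in place of $A_i$:
\[
\sum_i\frac{\alpha_i}{A_i}\le1+\log(cA),\quad
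\sum_i\frac{\alpha_i}{A_i^{3/2}}\le3\sqrt c,\quad
\sum_i\frac{\alpha_i}{A_i^2}\le2c,\quad
\sum_i\frac{\alpha_i}{\sqrt{A_iB_i}}\le\pi .
\]
\item[(iii)] $D\le2+2\log(cA)$, $\ \sum_j\alpha_j\phi_{jj}^2\le8c$,
$\ \sum_i\alpha_iu_i^2\le8c$ and $\ \sum_j\alpha_jv_j^2\le16c$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
(i) For $i\ge j$,
\[
\phi_{ij}=\frac1{A_i}+\frac1{B_j}-\sum_{k=j}^i\frac{\alpha_k}{A_kB_k}.
\]
The value of $\phi_{jj}$ follows from $A_j+B_j-\alpha_j=A$. For fixed $i$, exchanging the order of summation gives
\[
\sum_{j=1}^i\alpha_j\phi_{ij}=1+\sum_{j=1}^i\frac{\alpha_j}{B_j}-\sum_{k=1}^i\frac{\alpha_k}{A_kB_k}A_k=1 .
\]
In the same way $\sum_{i=j}^T\alpha_i\phi_{ij}=1$ for fixed $j$. Hence
\[
\sum_{i\ge j}\alpha_i\alpha_j\phi_{ij}(u_i+v_j)=\sum_i\alpha_iu_i+\sum_j\alpha_jv_j=\sum_j\alpha_j\phi_{jj}=D .
\]

(ii) For $t\ge1$ we have $\sum_i\alpha_iA_i^{-t}\le\alpha_1^{1-t}+\int_{\alpha_1}^Ax^{-t}dx$, which gives the first three bounds. Reversing the dates gives them for $B_i$. For $x\in[A_{i-1},A_i]$ we have $x(A-x)\le A_iB_i$, so the last sum is at most $\int_0^A(x(A-x))^{-1/2}dx=\pi$.

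(iii) The first two bounds follow from (ii) and $\phi_{jj}\le1/A_j+1/B_j$. Since $(1+\log x)^2/x\le4/e$ for $x\ge1$, we get $D^2/A\le6c$. As $0\le s_i\le D/A$, we have $u_i^2\le A_i^{-2}+D^2/A^2$ and $v_j^2\le2B_j^{-2}+2D^2/A^2$. The last two bounds follow.
\end{proof}

For the second lemma let $c<1$, and put
\[
\bV_j=\bSigma^{-1/2}\bS_j\bSigma^{-1/2},\qquad \bDelta_j=\bV_j-\bI,\qquad
\bF_j=(1-p/n_j)\bV_j^{-1}-\bI+\bDelta_j .
\]
A \emph{word} is a product $\bL_T\cdots\bL_1$ with $\bL_j\in\{\bI,\bDelta_j,\bF_j\}$. Its \emph{degree} is the number of factors $\bDelta_j$ plus twice the number of factors $\bF_j$. We define an inner product $\langle\cdot,\cdot\rangle_\circ$ on formal linear combinations of words. Distinct words are orthogonal, and the norm of a word is the product of the norms of its factors, where
\[
\wn{\bI}^2=1,\qquad \wn{\bDelta_j}^2=c_j,\qquad \wn{\bF_j}^2=\frac{c_j^2}{1-c_j}.
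\]
Note that $\wn{\bW\bW'}=\wn{\bW}\wn{\bW'}$ if all dates in $\bW$ are later than all dates in $\bW'$.

\begin{lemma}\label{lem:words}
Let $\bW,\bW'$ be linear combinations of words, and let $\bx,\by$ be nonrandom vectors of bounded norm. Then
$(\bW\bx)^\top\bW'\by-\langle\bW,\bW'\rangle_\circ\,\bx^\top\by\toP0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:words}]
For $|k|\le2$ it is known that $\bx^\top\bV_j^k\by-\tau_k\bx^\top\by\toP0$, where
\[
\tau_{-2}=(1-c_j)^{-3},\qquad \tau_{-1}=(1-c_j)^{-1},\qquad \tau_0=\tau_1=1,\qquad \tau_2=1+c_j
\]
are the Marchenko--Pastur moments. For $k<0$ this is the first lemma in the appendix of \citet{bpt21}, taken from \citet{bop23}. For $k>0$ it follows by polarization from Theorem 1 of \citet{bmp07}, by which the spectral measure of $\bX_j\bX_j^\top/n_j$ at a nonrandom unit vector tends to the Marchenko--Pastur law. Here one uses that the largest eigenvalue stays bounded (\citet{bs10}), and that centering changes $\bV_j\bx$ by a vector of norm $o_P(1)$.

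Substituting these moments proves the lemma for $\bW,\bW'\in\{\bI,\bDelta_j,\bF_j\}$. Since the convergence holds for all bounded sequences $\bx,\by$, it is uniform over bounded sets. It therefore holds for random vectors of norm $O_P(1)$ that are independent of $\bV_j$. For two words, apply this at date $T$ to the vectors $\bL_{T-1}\cdots\bL_1\bx$ and $\bL'_{T-1}\cdots\bL'_1\by$, and use induction on $T$. Linearity completes the proof.
\end{proof}

The next lemma is the only place where short memory enters Theorem \ref{th:lower}. Bounding a conditional mean by the length of a message is a standard device (see, e.g., \citet{bho20}).

\begin{lemma}\label{lem:forget}
Let $\bZ$ be a $d\times n$ standard normal matrix with $n=O(d)$, and put $\bU=(\bZ\bZ^\top-n\bI)/d$. Let $m=o(d^2)$. Uniformly over all random variables $M$ with at most $2^m$ values, $\bar\bU=\E[\bU\mid M]$ satisfies $\E\tr\bar\bU^2=o(d)$.
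\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:forget}]
Let $\bC$ be symmetric with eigenvalues $\lambda_l\in[-1,1]$, and let $0<t\le1/4$. Then
\[
\log\E e^{td\tr(\bC\bU)}=n\sum_{l=1}^d\Big(-\tfrac12\log(1-2t\lambda_l)-t\lambda_l\Big)\le2ndt^2 .
\]
Consider a value of $M$ that has probability $q$, and take for $\bC$ the matrix sign of the corresponding value of $\bar\bU$. Jensen's inequality gives $td\tr|\bar\bU|\le\log(1/q)+2ndt^2$. The entropy of $M$ is at most $m$, so
\[
d^{-1}\E\tr|\bar\bU|\le\frac{m}{td^2}+\frac{2nt}{d}.
\]
As $t$ is arbitrary, $\E\tr|\bar\bU|=o(d)$. By convexity, $\E\tr\bar\bU^4\le\E\tr\bU^4=O(d)$. Now apply $\lambda^2\le K|\lambda|+\lambda^4/K^2$ to the eigenvalues of $\bar\bU$, let $d\to\infty$, and then let $K\to\infty$.
\end{proof}

\begin{lemma}\label{lem:batch}
Fix $\delta\in(0,1/3)$, $\eta\in(0,1)$ and $T$. Let $n\le(1-3\delta)d$ and $q=\lfloor\delta d\rfloor$. Let $\btheta$ be uniform in the unit ball $\mathbb B$ of $\mathbb R^d$, and let sample $i$ be $(\bZ_i,\bZ_i^\top\btheta)$, with independent $d\times n$ standard normal matrices $\bZ_i$. For large $d$, any estimator $\hat\btheta$ that retains at most $d^2$ bits of each past sample satisfies
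\[
\Prob(\|\hat\btheta-\btheta\|\le\eta)\le C^{Td}(2\eta)^q,
\]
where $C$ depends only on $\delta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:batch}]
Fix the random seed. Project $\hat\btheta$ onto $\mathbb B$ and round it to an $\eta$-net. For large $d$ it thereby becomes a $T$-th summary of at most $d^2$ bits, and we count an error of at most $2\eta$ as a success.

For a list $\sigma$ of the first $t$ summaries, let $h_\sigma(\btheta)$ be the probability of success when the strategy continues from $\sigma$ and the parameter is $\btheta\in\mathbb R^d$. Let $K_t$ be the supremum of $a^q$ times the average of $h_\sigma$ over a ball of radius $a$, taken over all $\sigma$ and all balls. Then $K_T\le(2\eta)^q$, and the success probability is at most $K_0$. It suffices to show that $K_{t-1}\le C^dK_t$.

Fix $t-1$ summaries and a ball of radius $a$, and let $\sigma$ range over the at most $2^{d^2}$ extensions of this list. Map the ball onto $\mathbb B$ by a translation and a dilation. The next sample is equivalent to $(\bZ,\bZ^\top\btheta)$ in the new coordinates. Let $\nu_\sigma$ have density $h_\sigma$ with respect to the uniform distribution on $\mathbb B$. With $K=K_ta^{-q}$, every ball of radius $s$ has $\nu_\sigma$-measure at most $Ks^{d-q}$.

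Let $F$ be an affine subspace of dimension less than $q$ that meets $\mathbb B$. For $s\le2$, the points of $\mathbb B$ within distance $s$ of $F$ are covered by $(4/s)^q$ balls of radius $2s$. They have measure at most $8^dKs^{d-2q}$. Since $d-2q\ge n+1$, summing over dyadic $s$ gives
\begin{equation}\label{tube}
\int\operatorname{dist}(\btheta,F)^{-n}\,d\nu_\sigma\le C^dK .
\end{equation}

Let $f_\sigma$ be the density of the image of $\nu_\sigma$ under $\bZ^\top$, and let $\varphi_\epsilon$ be the $N(\mathbf0,\epsilon\bI_n)$ density. By Fatou's lemma,
\[
\E\int f_\sigma^q\le\liminf_{\epsilon\to0}\int\E\prod_{l=2}^q
\varphi_\epsilon\big(\bZ^\top(\btheta_l-\btheta_1)\big)\,d\nu_\sigma^{\otimes q}.
\]
Given the preceding differences, $\bZ^\top(\btheta_l-\btheta_1)$ is normal with covariance $\operatorname{dist}(\btheta_l,F_l)^2\bI_n$, where $F_l$ is the affine span of $\btheta_1,\dots,\btheta_{l-1}$. Its density is at most $\operatorname{dist}(\btheta_l,F_l)^{-n}$. Integrating successively with \eqref{tube}, and using $\nu_\sigma(\mathbb B)\le K$, we obtain $\E\int f_\sigma^q\le(C^dK)^q$.

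All $f_\sigma$ vanish outside the ellipsoid $\bZ^\top\mathbb B$, whose expected volume is at most $(2\pi ed/n)^{n/2}\le e^{\pi d}$. By H\"older's inequality, the average success probability over our ball is at most
\[
\E\int\max_\sigma f_\sigma\le e^{\pi d}\Big(\sum_\sigma\E\int f_\sigma^q\Big)^{1/q}
\le e^{\pi d}\,2^{d^2/q}\,C^dK_ta^{-q}.
\]
Enlarging $C$ gives $K_{t-1}\le C^dK_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
The coefficients in \eqref{iter} converge, so we may replace $n_j$ by $\alpha_j$ in them. We write $\alpha_J=\sum_{j\in J}\alpha_j$. Constants $C$ depend only on $\bar c$.

\emph{Step 1: the limiting loss.} By induction, $\bE_J^{(k)}=\bSigma^{1/2}\bQ_J^{(k)}\bSigma^{1/2}-\bI$ is a linear combination of words with dates in $J$. Define
\begin{equation}\label{rho}
\rho_T=\wn{\bE^{(2)}_{\{1,\dots,T\}}}^2 .
\end{equation}
Step 2 shows that $\bE_J^{(k)}$ has no term of degree zero. We apply Lemma \ref{lem:words} to the unit vectors along $\bSigma^{-1/2}\bOne$ and $\bSigma^{1/2}\bb$. The product of the lengths of these two vectors is $\sqrt{1+r_0}$, which is bounded. This gives
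\[
\frac{\bOne^\top\bQ\bOne}{\bOne^\top\bSigma^{-1}\bOne}\toP1,\qquad
\frac{\bOne^\top\bQ^\top\bSigma\bQ\bOne}{\bOne^\top\bSigma^{-1}\bOne}\toP1+\rho_T,\qquad
\bb^\top\bSigma\bQ\bOne\toP1,\qquad \hat r_0-r_0\toP0 .
\]
Hence $L(\psi\hbw_Q+(1-\psi)\bb)=\psi^2\rho_T+(1-\psi)^2r_0+o_P(1)$ uniformly in $\psi\in[0,1]$. Both limits in the theorem follow.

\emph{Step 2: expansion by degree.} Fix $J$. In Steps 2 and 3, the symbols $A$, $A_j$, $B_j$, $\phi_{ij}$ and $D$ refer to the sequence $(\alpha_j)_{j\in J}$, to which Lemma \ref{lem:weights} applies. For a given $j$, the subscripts $-$ and $+$ stand for $J_{<j}$ and $J_{>j}$. Then
\[
\vartheta_j=\frac{\alpha_-\alpha_+}{A_jB_j},\qquad 1-\vartheta_j=\alpha_j\phi_{jj}.
\]
Put $\bar\bDelta_J=\sum_{j\in J}\alpha_j\bDelta_j/\alpha_J$ and $\bG_J^{(k)}=\bE_J^{(k)}+\bar\bDelta_J$. We have $\wn{\bar\bDelta_J}^2=1/\alpha_J$ and $\bG_J^{(0)}=\sum_{j\in J}\alpha_j\bF_j/\alpha_J$. With the superscript $k$ omitted on the right, \eqref{iter} becomes
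\[
A\bG_J^{(k+1)}=\sum_j\alpha_j^2\phi_{jj}\bF_j
-\sum_j\alpha_j\vartheta_j\big(\bE_+\bDelta_j+\bDelta_j\bE_-+\bE_+\bE_-+\bE_+\bDelta_j\bE_-\big).
\]
By induction, all words in $\bG_J^{(k)}$ have degree at least two. Consequently
\begin{equation}\label{pyth}
\wn{\bE_J^{(k)}}^2=1/\alpha_J+\wn{\bG_J^{(k)}}^2 .
\end{equation}
Split $A\bG_J^{(k+1)}$ into its part $\bG'$ of degree two and the orthogonal remainder $\bG''$:
\begin{align*}
\bG'&=\sum_j\alpha_j^2\phi_{jj}\bF_j+\sum_j\alpha_j\vartheta_j
\big(\bar\bDelta_+\bDelta_j+\bDelta_j\bar\bDelta_--\bar\bDelta_+\bar\bDelta_-\big),\\
\bG''&=-\sum_j\alpha_j\vartheta_j\big(\bG_+\bDelta_j+\bDelta_j\bG_-
+\bG_+\bE_--\bar\bDelta_+\bG_-+\bE_+\bDelta_j\bE_-\big).
\end{align*}
For $i>j$, the coefficient of $\bDelta_i\bDelta_j$ in $\bG'$ is
\[
\alpha_i\alpha_j\Big(\frac{A_j-\alpha_j}{A_jB_j}+\frac{B_i-\alpha_i}{A_iB_i}
-\sum_{j<l<i}\frac{\alpha_l}{A_lB_l}\Big)=\alpha_i\alpha_j\phi_{ij}.
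\]
By Lemma \ref{lem:weights},
\begin{equation}\label{degtwo}
\wn{\bG'}^2=\sum_{i>j}\alpha_i\alpha_j\phi_{ij}^2+\sum_j\frac{\alpha_j^2\phi_{jj}^2}{1-c_j}
=D+\sum_j\frac{\alpha_j\phi_{jj}^2}{1-c_j}\le D+\frac{8c}{1-\bar c}.
\end{equation}

\emph{Step 3: the remainder.} Note that $c\alpha_{J'}\ge1$ for every nonempty interval $J'$. Suppose that, for some $s\in(0,1]$ and all such $J'$,
\begin{equation}\label{hyp}
\wn{\bG_{J'}^{(k)}}^2\le C(c\alpha_{J'})^s/\alpha_{J'}^2 .
\end{equation}
Then \eqref{pyth} gives $\wn{\bE_{J'}^{(k)}}^2\le C/\alpha_{J'}$. Since $\alpha_+\le B_j$,
\[
\frac{\alpha_+}{B_j}\wn{\bG_+}\le C\frac{(cB_j)^{s/2}}{B_j}\le C\sqrt{\frac c{B_j}},\qquad
\frac{\alpha_+}{B_j}\wn{\bar\bDelta_+}\le\frac{\alpha_+}{B_j}\wn{\bE_+}\le\frac C{\sqrt{B_j}} .
\]
The same bounds hold with $-$ and $A_j$ in place of $+$ and $B_j$.

The terms $\bG_+\bDelta_j$ are orthogonal for different $j$, because $j$ is the earliest date in each of their words. Likewise the terms $\bDelta_j\bG_-$ are orthogonal, because $j$ is the latest date. By the triangle inequality and Lemma \ref{lem:weights}(ii), the other three sums in $\bG''$ have norm at most $C\sqrt c\sum_j\alpha_j(A_jB_j)^{-1/2}\le C\pi\sqrt c$. Therefore
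\begin{equation}\label{rem}
\wn{\bG''}^2\le C\Big(c+c^s\sum_j\alpha_j\big(A_j^{s-2}+B_j^{s-2}\big)\Big).
\end{equation}

For $k=0$, \eqref{hyp} holds with $s=1$, because $\alpha_J^2\wn{\bG_J^{(0)}}^2=\sum_{j\in J}(1-c_j)^{-1}$ and $J$ has at most $c\alpha_J$ elements. Then \eqref{degtwo}, \eqref{rem} and Lemma \ref{lem:weights} give
\[
A^2\wn{\bG_J^{(1)}}^2\le C(1+\log(cA))\le C\sqrt{cA}.
\]
So \eqref{hyp} holds for $k=1$ with $s=1/2$. For this $s$, the right side of \eqref{rem} is at most $Cc$. Taking $J=\{1,\dots,T\}$ we conclude that
\[
\rho_T\le\frac1A+\frac{D+Cc}{A^2},\qquad\text{and hence}\qquad\frac1{\rho_T}\ge A-D-Cc .
\]

\emph{Step 4: memory.} Let $\bx$ be known before the first date of $J$. At date $j$ form $\by_j=\bQ^{(0)}_{J_{<j}}\bx$ and $\bh_j=\bx-\bS_j\by_j$. Then
\[
n_J\bQ_J^{(1)}\bx=\sum_{j\in J}n_j\Big[(1-\vartheta_{j,J})\bP_j\bx+\vartheta_{j,J}\by_j
+\bP_j\sum_{l\in J_{<j}}\frac{n_l\vartheta_{l,J}}{n_{J_{>l}}}\bh_l\Big].
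\]
This requires $\bx$ and three running sums. To compute $\bQ\bOne$, run this procedure twice for each $1<j<T$. The first run uses the dates before $j$ with input $\bOne$. The second uses the dates after $j$ with input $\bOne-\bS_j\bQ^{(1)}_{\{1,\dots,j-1\}}\bOne$. In total $O(T)$ vectors and the number $\hat r_0$ are stored.

On $\mathcal S_p(r)$, the norms of $\bS_j$ and $\bP_j$ are $O(p^2)$ with probability tending to one, because the extreme eigenvalues of $\bV_j$ stay bounded away from zero and infinity. Also $\bOne^\top\bSigma^{-1}\bOne\ge1/p$. The stored entries, and the factors by which rounding errors are amplified, are thus bounded by a power of $p$ depending on $T$. So $O(\log p)$ bits per entry suffice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
\emph{Step 1: regression coordinates.} Take $\bmu=\mathbf0$ and $d=p-1$. Let the columns of $\bPi$ be an orthonormal basis of the orthogonal complement of $\bOne$. Replace a return vector $\by$ by the pair $\xi=\sqrt p\,\bb^\top\by$ and $\bx=\bPi^\top\by$. We consider distributions with
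\begin{equation}\label{reg}
\bx\sim N(\mathbf0,\bH),\qquad \xi=\bbeta^\top\bx+\varepsilon,\qquad
\varepsilon\sim N(0,1)\text{ independent of }\bx .
\end{equation}
Every portfolio can be written as $\hbw=\bb-\bPi\hat\bbeta/\sqrt p$, and then
\[
L(\hbw)=\|\be\|^2\ \text{ with }\ \be=\bH^{1/2}(\hat\bbeta-\bbeta),\qquad
L(\bb)=\|\bgamma\|^2\ \text{ with }\ \bgamma=\bH^{1/2}\bbeta .
\]
The map $\by\mapsto(\xi,\bx)$ and its inverse have norm at most $1+\sqrt p$, and the map is orthogonal for $\bb=\bOne/p$. Hence $\bSigma\in\mathcal S_p(r)$ for large $p$ whenever $\|\bgamma\|^2\le r$ and the spectrum of $\bH$ lies in a fixed compact subset of $(0,\infty)$.

Fix $r'\in(0,r)$ and $n_0=2d$. Let $\bOmega=\bH^{-1}$ be Wishart with $n_0$ degrees of freedom and mean $\bI$, and let $\bgamma\sim N(\mathbf0,(r'/d)\bI)$ be independent of it. From now on expectations include this prior. With probability tending to one, $\|\bgamma\|^2\le r$ and the spectrum of $\bH$ lies in $[1/4,16]$ (\citet{bs10}).

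Replace $\hat\bbeta$ by $\mathbf0$ whenever $\|\hat\bbeta\|>4\sqrt r$. On the event just described this can only reduce the loss. Afterwards $\|\be\|\le4\sqrt r\|\bH\|^{1/2}+\|\bgamma\|$. Proposition A.3 of \citet{hmt11} gives $\Prob(\|\bH\|^{1/2}>t)\le(2e/t)^{d+1}$, so every moment of $\|\be\|$ is bounded for large $p$. Under either hypothesis of the theorem it follows that
\begin{equation}\label{risk}
\limsup_p\E\|\be\|^2\le\rho .
\end{equation}

\emph{Step 2: an orthogonal system.} Write the regressors of sample $j$ as $\bH^{1/2}\bZ_j$ and its errors as $\beps_j$. All $\bZ_j$ and $\beps_j$ are standard normal, and they are independent of each other and of $(\bOmega,\bgamma)$. For $1\le j\le T$ put
\[
\bz_j=\frac{\bZ_j\beps_j}{d},\qquad \bU_j=\frac{\bZ_j\bZ_j^\top-n_j\bI}{d},\qquad
\bz_0=-\frac{\bgamma}{r'},\qquad \bU_0=\frac{n_0(\bOmega-\bI)}{d}.
\]
For $0\le i,j\le T$ put $\bz_{ij}=\bU_i\bz_j$, except that $\bz_{jj}=(\bU_j-\bI)\bz_j$ for $j\ge1$. We claim that all $\bz_j$ and $\bz_{ij}$ are asymptotically orthogonal for the inner product $\E\,\bz^\top\bz'$, and that, with $\alpha_0=2$,
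\begin{equation}\label{gram}
\E\|\bz_0\|^2=\frac1{r'},\quad \E\|\bz_{i0}\|^2\to\frac{\alpha_i}{r'},\quad
\E\|\bz_j\|^2\to\alpha_j,\quad \E\|\bz_{ij}\|^2\to\alpha_i\alpha_j\quad(j\ge1).
\end{equation}
Vectors with different last index $j$ are orthogonal by the sign symmetry of $\beps_j$ and $\bgamma$. The matrices $\bU_i$ are independent and centered, with $\E\bU_i^2=n_i(d+1)d^{-2}\bI$. This settles every case except the norm of $\bz_{jj}$ and its inner product with $\bz_j$, for $j\ge1$.

For these two we use $\E[\bz_j\bz_j^\top\mid\bZ_j]=(\bU_j+(n_j/d)\bI)/d$ and the Marchenko--Pastur moments $d^{-1}\E\tr\bU_j^2\to\alpha_j$ and $d^{-1}\E\tr\bU_j^3\to\alpha_j$. They give
\[
\E\,\bz_j^\top\bz_{jj}\to\alpha_j-\alpha_j=0,\qquad
\E\|\bz_{jj}\|^2\to\alpha_j+\alpha_j^2-2\alpha_j+\alpha_j=\alpha_j^2 .
\]

\emph{Step 3: constraints on the strategy.} Put $a_j=\E\,\be^\top\bz_j$ and $\pi_{ij}=-\E\,\be^\top\bz_{ij}$. We show that
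\begin{align}
&\sum_{j=0}^Ta_j=1,\qquad \sum_{j=0}^T\pi_{ij}=a_i\quad(i\ge1),\label{rows}\\
&\sum_{i=0}^T\pi_{ij}=a_j+o(1)\quad(j\ge1),\label{cols}\\
&\pi_{ij}=o(1)\quad(1\le i<j).\label{tri}
\end{align}

Let $\bg_j=d\,\bH^{1/2}\bz_j$. Given $\bOmega$ and all the data, $\bbeta$ is normal, and the gradient of its log-density is $\bg=\sum_{j\ge0}\bg_j$. If the matrix $\bC$ depends only on $\bOmega$ and the regressors, integration by parts gives $\E(\hat\bbeta-\bbeta)^\top\bC\bg=\E\tr\bC$. The choices $\bC=\bI$ and $\bC=\bH^{1/2}\bU_i\bH^{-1/2}$ yield \eqref{rows}.

Next let $\mathbf A=n_0\bI+\sum_{i\ge1}\bH^{1/2}\bZ_i\bZ_i^\top\bH^{1/2}$, which is a function of the data. Given $\bbeta$ and the data, the density of $\bOmega$ is proportional to
\[
(\det\bOmega)^{(n_0+N-d-2)/2}
\exp\Big(-\tfrac12\tr(\mathbf A\bOmega)-\frac{d}{2r'}\bbeta^\top\bOmega^{-1}\bbeta\Big).
\]
In its integral substitute $(\bI+t\bC)\bOmega(\bI+t\bC)^\top$ for $\bOmega$, where $\bC$ is any fixed matrix. The Jacobian is $\det(\bI+t\bC)^{d+1}$. Differentiation at $t=0$ is justified by the exponential decay and the high power of the determinant. Since $\bg_0=-(d/r')\bH\bbeta$, it gives
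\[
\E\big[\mathbf A\bOmega-(n_0+N-1)\bI+\bg_0\bbeta^\top\,\big|\,\bbeta,\text{data}\big]=\mathbf0 .
\]
For $j\ge1$, the vector $\bg_j$ is the regressor matrix of sample $j$ times $\beps_j$, so it is a function of $\bbeta$ and the data. Multiply the last identity by $(\hat\bbeta-\bbeta)^\top$ on the left and by $\bg_j/d^2$ on the right. We obtain
\[
\sum_{i=0}^T\E\,\be^\top\bU_i\bz_j=-\frac{a_j}{d}-\E(\be^\top\bz_0)(\bgamma^\top\bz_j).
\]
The right side tends to zero, because $\E(\be^\top\bz_0)^2$ is bounded and $\E(\bgamma^\top\bz_j)^2=r'n_j/d^2$. This proves \eqref{cols}.

Finally let $1\le i<j$. Let $\bar\bU_i$ be the conditional mean of $\bU_i$ given the parameters, the seed, the summary $M_i$ and all samples except the $i$-th. These determine $\be$ and $\bz_j$, so $\pi_{ij}=-\E\,\be^\top\bar\bU_i\bz_j$. The samples after date $i$ can be dropped from the conditioning, so $\bar\bU_i$ is independent of $\bz_j$. Apply Lemma \ref{lem:forget} conditionally on the parameters, the seed and the samples before date $i$. It gives
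\[
\E\|\bar\bU_i\bz_j\|^2=\frac{n_j}{d^2}\,\E\tr\bar\bU_i^2\to0,
\]
and \eqref{tri} follows from the Cauchy--Schwarz inequality.

\emph{Step 4: conclusion.} Extend \eqref{phi} by $u_0=v_0=0$. Let $\mathcal P$ consist of all pairs $0\le i,j\le T$ except those with $1\le i<j$, and define
\[
\bz=\sum_{j=0}^T(1-u_j-v_j)\bz_j-\sum_{(i,j)\in\mathcal P}(u_i+v_j)\bz_{ij}.
\]
By \eqref{tri}, and then by \eqref{rows} and \eqref{cols},
\[
\E\,\be^\top\bz=1-\sum_j(u_j+v_j)a_j+\sum_{i,j=0}^T(u_i+v_j)\pi_{ij}+o(1)=1+o(1).
\]
Together with \eqref{risk}, this implies $1/\rho\le\lim\E\|\bz\|^2$. By \eqref{gram} and Lemma \ref{lem:weights}, with all indices now running from $1$ to $T$,
\begin{align*}
\lim\E\|\bz\|^2&=\frac1{r'}+\sum_j\alpha_j(1-\phi_{jj})^2+\sum_{i\ge j}\alpha_i\alpha_j\phi_{ij}^2
+\frac1{r'}\sum_i\alpha_iu_i^2+2\sum_j\alpha_jv_j^2\\
&\le\frac1{r'}+(A-2D+8c)+D+\frac{8c}{r'}+32c .
\end{align*}
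Letting $r'\uparrow r$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Theorem \ref{th:upper} holds along every sequence of parameters with $\bSigma\in\mathcal S_p(r)$, and therefore uniformly. Since $r_0\rho_T/(r_0+\rho_T)$ increases in $r_0$, we get $1/R_T^*\ge1/r+1/\rho_T$. This gives the first inequality in \eqref{mainbound}, and Theorem \ref{th:lower} gives the second. For equal sizes, the $i$-th term of \eqref{D} is
\[
\frac{T}{i(T+1-i)}=\frac{T}{T+1}\Big(\frac1i+\frac1{T+1-i}\Big),
\]
and summing over $i$ gives the stated value of $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:singular}]
Holding $\bb$ shows that $R_T^*\le r$. Suppose that \eqref{attain} holds for some $\rho\in(0,r)$. Let $\btheta$ be uniform in the unit ball of $\mathbb R^{p-2}$, and fix $\kappa>0$. In \eqref{reg} take
\[
\bx=(\bx',\ \btheta^\top\bx'+\kappa\zeta),\qquad \xi=\sqrt r\,\zeta+\varepsilon,
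\]
where $\bx'\in\mathbb R^{p-2}$, $\zeta$ and $\varepsilon$ are independent and standard normal. Then $\bSigma\in\mathcal S_p(r)$ for large $p$. These data can be simulated from the pairs $(\bx',\btheta^\top\bx')$.

For $\hat\bbeta=(\hat\bbeta',\hat\beta'')$ the loss is $\|\hat\bbeta'+\hat\beta''\btheta\|^2+(\sqrt r-\kappa\hat\beta'')^2$. If it is at most $\rho$, then $\kappa\hat\beta''\ge\sqrt r-\sqrt\rho$, and $\hat\btheta=-\hat\bbeta'/\hat\beta''$ satisfies
\[
\|\hat\btheta-\btheta\|\le\eta,\qquad\text{where}\quad\eta=\frac{\kappa\sqrt\rho}{\sqrt r-\sqrt\rho}.
\]
Since all $c_i>1$, Lemma \ref{lem:batch} applies with $d=p-2$, $n=\max_in_i$ and some $\delta>0$. For small enough $\kappa$, it shows that this event has probability tending to zero. This contradicts \eqref{attain}.
\end{proof}

\begin{proof}[Proof of Remarks \ref{rem:strict} and \ref{rem:full}]
The average in Remark \ref{rem:strict} has error $\bE=\sum_j(\alpha_j-1)(\bF_j-\bDelta_j)/(A-T)$. Its squared norm is $1/(A-T)$, which after shrinkage to $\bb$ gives \eqref{bpt}. In $\bE^{(2)}_{\{1,\dots,T\}}$, the coefficients of $\bDelta_j$ and $\bF_j$ are $-\alpha_j/A$ and $\alpha_j^2\phi_{jj}/A$. Hence
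\[
\big\langle\bE,\bE^{(2)}_{\{1,\dots,T\}}\big\rangle_\circ=\frac{A-T+D}{A}\,\wn{\bE}^2 .
\]
For $T\ge3$ we have $D=\sum_j(1-\vartheta_j)<T$. A small step from $\bE$ towards $\bE^{(2)}_{\{1,\dots,T\}}$ therefore reduces the norm, and Step 1 of the proof of Theorem \ref{th:upper} applies to the combination.

With unrestricted memory, \eqref{rows} still holds. Repeat Step 4 of the proof of Theorem \ref{th:lower} with $\mathcal P$ equal to all pairs, $u_i=1/A$ for $i\ge1$, and $v_j=0$. This gives
\[
\frac1\rho\le\frac1r+A\Big(1-\frac1A\Big)^2+1+\frac1{rA},
\]
which is the bound in Remark \ref{rem:full}.
\end{proof}

\end{document}
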